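\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conditional Optimality of the Exponent in $\tilde O(1/\epsilon)$ Parallel Depth\\
for Optimal Transport with Three Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
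Jambulapati, Sidford and Tian approximate optimal transport between two $n$-point distributions to additive error $\epsilon$ in $\tilde O(1/\epsilon)$ parallel depth, and the same bound is known for any fixed number of marginals. With two marginals, polynomially many processors bring the depth down to $\polylog(n/\epsilon)$. We show, under a general assumption on the limits of parallel computation, that with three marginals the exponent of $1/\epsilon$ cannot be lowered at all. Suppose that for some $\alpha<1$ three-marginal transport can be approximated in depth $\epsilon^{-\alpha}\polylog(n/\epsilon)$ with quasi-polynomial work. Then for every $\delta>0$, all sufficiently large Boolean circuits of size $s$ can be rewritten in depth $s^\delta$. If the algorithm is deterministic and uniform, then also $\mathsf P\subseteq\mathsf{DSPACE}(N^\delta)$ for every $\delta>0$. This holds even for estimating the value of the $2$-Wasserstein barycenter problem for three distributions in dimension $O(\log n)$. The main ingredient is a three-query locally decodable code over the reals with subexponential length and small coefficients.
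\end{abstract}

\section{Introduction}

Comparing two distributions by optimal transport requires a coupling of two marginals. Averaging several distributions in the Wasserstein metric requires a coupling of all of them \cite{AC11}. Both problems are usually solved approximately by iterative methods whose individual steps parallelize well, so that the number of iterations governs the parallel running time.

Given distributions $\mu_0,\mu_1,\mu_2$ on $n$ points each and a cost tensor $C\in[0,1]^{n\times n\times n}$, the three-marginal transport problem is
\begin{equation}\label{eq:mot}
\opt=\min\bigl\{\ip{C}{X} : X\in\R_{\ge0}^{n\times n\times n}\text{ has marginals }\mu_0,\mu_1,\mu_2\bigr\}.
\end{equation}
An important special case has points in a Euclidean set of diameter at most one and the cost
\begin{equation}\label{eq:cost}
C(x_0,x_1,x_2)=\min_x\frac13\sum_{j\in\Z_3}\|x_j-x\|_2^2=\frac19\sum_{j\in\Z_3}\|x_j-x_{j+1}\|_2^2 .
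\end{equation}
In this case $\opt$ equals $\min_\nu\frac13\sum_jW_2^2(\mu_j,\nu)$, the value of the \emph{Wasserstein barycenter} problem \cite{AC11}. We study the parallel depth needed to estimate $\opt$ to additive error $\epsilon$. A lower bound for this task also applies to finding an $\epsilon$-optimal plan, because the cost of a plan can be summed in parallel.

\subsection{Our Contributions}

Jambulapati, Sidford and Tian \cite{JST19} write two-marginal transport as the regression problem
\begin{equation}\label{eq:reg}
\min_{x\ge0,\ \mathbf 1^\top x=1}\ d^\top x+2\|d\|_\infty\|Ax-b\|_1,
\end{equation}
where $d$ lists the costs, $b$ lists the marginals, and $A$ is a $0/1$ matrix with two ones in each column. They solve it in depth $\tilde O(1/\epsilon)$. The rate depends on the column sums of $A$ and makes no use of the fact that $A$ describes a graph. The same approach therefore solves \eqref{eq:mot}, where each column has three ones \cite{ASA+26}. We ask: \emph{can any parallel algorithm of this generality have a smaller power of $1/\epsilon$ in its depth?}

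For two marginals alone, the graph structure does give such an algorithm. Round the masses to a common denominator of order $n/\epsilon$ and the costs to multiples of $\epsilon$. This changes the value by $O(\epsilon)$, by \cite[Lemma 7]{AWR17}. What remains is a minimum-weight perfect matching problem with polynomially bounded weights, which has a randomized algorithm of polylogarithmic depth \cite{MVV87}.

Our main result (Theorem~\ref{thm:main}) is that three marginals behave differently, unless all circuits can be parallelized. An algorithm for \eqref{eq:mot} with depth $\epsilon^{-\alpha}\polylog(n/\epsilon)$, for any one $\alpha<1$, and quasi-polynomial work would convert all large circuits of size $s$ to depth $s^\delta$, for \emph{every} $\delta>0$. The algorithm need not be first-order or iterative, and it may be randomized. It only has to handle the Euclidean cost \eqref{eq:cost} in dimension $O(\log n)$. The exponent $1$ matches the known upper bound, and three is the least number of marginals for which a lower bound of this kind is possible. Some complexity assumption is needed, since $\mathsf P=\mathsf{NC}$ would give polylogarithmic depth.

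The proof encodes a circuit of depth $D$ in a barycenter problem with accuracy close to $1/D$. An interactive proof gives a linear program with this accuracy in a fairly direct way. The difficulty is to turn the program into a transport problem without losing a power of $D$. For this we construct a code over the reals in which each standard basis vector is a sum of three short vectors, each of which has a nearly uniform index (Lemma~\ref{lem:code}).

\subsection{Previous Work}

{\bf Optimal transport.} The algorithm of \cite{JST19} is based on Sherman's area convexity \cite{She17}. Jambulapati and Tian \cite{JT23} reduced its cost to $O(\epsilon^{-1}\log n)$ matrix-vector products, and Dvinskikh and Tiapkin \cite{DT21} adapted the approach to barycenters with fixed support. Using the rounding procedure of \cite{LHCJ22}, Augustino et al.\ \cite[Theorem 3.3]{ASA+26} solve \eqref{eq:mot} with $O(\epsilon^{-1}\log n)$ rounds of matrix-vector products, each taking $O(n^3)$ operations. They also prove lower bounds on the number of cost entries that must be read, which do not constrain depth. Altschuler and Boix-Adser\`a \cite{AB22} show that barycenters are NP-hard when the number of distributions and the dimension grow. With three distributions the problem is a linear program of polynomial size.

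\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Marginals}&\textbf{Source}&\textbf{Depth}&\textbf{Work}\\
\hline\hline
2&\cite{JST19,JT23}&$\tilde O(1/\epsilon)$&$\tilde O(n^2/\epsilon)$\\ \hline
2&via \cite{MVV87}&$\tilde O(1)$, randomized&polynomial\\ \hline
3&\cite{ASA+26}&$\tilde O(1/\epsilon)$&$\tilde O(n^3/\epsilon)$\\ \hline
3&This work (conditional)&not $\tilde O(\epsilon^{-\alpha})$ for any $\alpha<1$&quasi-polynomial\\ \hline
\end{tabular}
\caption{Parallel complexity for costs in $[0,1]$. The first-order upper bounds are in the usual real-arithmetic model. Our lower bound is for Boolean circuits, and so covers arithmetic on words of polylogarithmic length.}
\end{table}

{\bf Hardness of linear programs.} Solving positive linear programs exactly is $\mathsf P$-hard \cite{TX98}, and the relaxation of three-dimensional matching is as hard to solve exactly as a general linear program \cite{PW19}. Kyng, Wang and Zhang \cite{KWZ20} give conditional lower bounds on the work needed for approximate packing. Other lower bounds restrict the algorithm to an oracle \cite{DG19,DK26}. We know of no published result that determines the depth exponent for \eqref{eq:mot}.

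Our reduction starts from the sum-check protocol \cite{LFKN92}, as applied to circuits by Goldwasser, Kalai and Rothblum \cite{GKR15}. The idea of reading a proof system as a game or linear program is also old \cite{Con91,FK97}. The closest use of it that we know is by Kalai, Raz and Regev \cite{KRR16}, who derive hardness of small-space linear programming from no-signaling proofs. Condon \cite{Con94} studied reductions that preserve polynomial parallel speedups.

{\bf Locally decodable codes.} Our code is a variant of the matching vector codes of Yekhanin and Efremenko \cite{Yek08,Efr12}. Their three-query decoders work in positive characteristic, whereas the dual variables of a transport problem are real. Over the complex numbers, the usual construction from the set systems of \cite{BBR94,Gro00} makes four queries. We use the pair of polynomials behind the Ramsey graphs of Frankl and Wilson \cite{FW81}, one modulo a prime and one over the reals. We multiply a character by a linear form, as Dvir and Gopi do \cite{DG16}. Related three-party constructions over finite fields are the share conversions of \cite{BIKO12} and the distributed point functions of \cite{BGIK22}.

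\section{Overview}

Section~\ref{sec:form} states the main theorem and derives it from a reduction. Section~\ref{sec:notation} fixes notation. The reduction is carried out for a combinatorial cost in Section~\ref{sec:main} and transferred to the Euclidean cost in Section~\ref{sec:euclid}.

\subsection{Circuit formulation}\label{sec:form}

Circuits use AND, OR and NOT gates of fan-in at most two, and their size includes their inputs. A \emph{cube instance} of size $n$ consists of three distributions, each on $n$ listed points of $\{0,k^{-1/2}\}^k$, with the cost \eqref{eq:cost}. We require that $k\le c_0\log n$ and that the masses have a common denominator at most $n^{c_0}$. Here $c_0$ is a sufficiently large absolute constant.

\begin{definition}[Solver]
A \emph{solver with exponent $\alpha$} is a family of circuits, one for each $n$, $k$ and $\epsilon\in\{\frac12,\frac14,\dots\}$, that take a cube instance and output a binary fraction with $O(\log(1/\epsilon))$ bits within $\epsilon$ of $\opt$. For some constant $c_1\ge1$, the circuits must have depth $O(\epsilon^{-\alpha}\log^{c_1}(n/\epsilon))$ and size $2^{O(\log^{c_1}(n/\epsilon))}$. A randomized solver may fail with probability $1/3$. A solver is \emph{uniform} if its circuits can be generated in space $O(\log^{c_1}(n/\epsilon))$.
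\end{definition}

\begin{theorem}[Depth lower bound]\label{thm:main}
Suppose there is a solver, possibly randomized, with exponent $\alpha<1$. Then for every $\delta>0$ and all sufficiently large $s$, every single-output circuit of size $s$ is equivalent to a circuit of depth at most $s^\delta$. If the solver is deterministic and uniform, then $\mathsf P\subseteq\mathsf{DSPACE}(N^\delta)$ for every $\delta>0$, where $N$ is the input length.
\end{theorem}

For comparison, the classical depth reduction for general circuits gives $O(s/\log s)$ \cite{PV76}, and Williams \cite{Wil25} simulates multitape time $t$ in space $O(\sqrt{t\log t})$. By padding, the last conclusion of the theorem would put all of $\mathsf{DTIME}(2^{O(N)})$ in $\mathsf{DSPACE}(2^{\delta N})$ for every $\delta>0$.

Sections~\ref{sec:main} and~\ref{sec:euclid} prove the following unconditional statement.

\begin{theorem}[From circuits to barycenters]\label{thm:red}
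For every $\gamma\in(0,1)$ there is a constant $c$ with the following property. Let $\Gamma$ be a single-output circuit of depth at most $D$ and size at most $2^L$, for integers $L\ge2$ and $1\le D\le 2^L$. Then there are a rational $\Theta$, a power of two $\epsilon$, and a cube instance of size $n$ for each input $z$, such that
\[
1/\epsilon\le D^{1+\gamma}L^c,\qquad \log n\le D^\gamma L^c,\qquad
\begin{cases}\opt=\Theta&\text{if }\Gamma(z)=1,\\ \opt\ge\Theta+4\epsilon&\text{if }\Gamma(z)=0.\end{cases}
\]
Only the masses depend on $z$, and each of their bits is computed from $z$ by a circuit of depth at most $cL$. These circuits, the points, $\Theta$ and $\epsilon$ can be generated from $\Gamma,D,L$ in space $D^\gamma L^c$.
\end{theorem}

The accuracy depends only polylogarithmically on the size of $\Gamma$. We can therefore apply the reduction again to the much larger circuit that the solver produces.

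\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\alpha>0$. We first claim that for each $\gamma\in(0,1)$ there is $c$ such that every $\Gamma$ as in Theorem~\ref{thm:red} has an equivalent circuit $\Gamma'$ with
\begin{equation}\label{eq:step}
\operatorname{depth}(\Gamma')\le D^{\alpha+\gamma}L^c,\qquad \log\operatorname{size}(\Gamma')\le D^\gamma L^c .
\end{equation}
Apply Theorem~\ref{thm:red} with $\gamma_0=\gamma/(c_1+1)$. The circuit $\Gamma'$ computes the masses, runs the solver, and compares its answer with the multiple of $\epsilon$ in $(\Theta+\epsilon,\Theta+2\epsilon]$. We have $\log(n/\epsilon)\le D^{\gamma_0}L^{O_\gamma(1)}$ and $\alpha(1+\gamma_0)+c_1\gamma_0\le\alpha+\gamma$, which gives \eqref{eq:step}. If the solver is randomized, take the majority of $O(2^L)$ independent copies of $\Gamma'$. By a union bound, some fixed choice of the random bits is correct on all of the at most $2^{2^L}$ inputs. This changes only $c$.

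Call $x\in(0,1]$ \emph{attainable} if, for every $\nu\in(0,1)$ and all large $s$, each circuit of size $s$ has an equivalent circuit of depth at most $s^{x+\nu}$ and size at most $2^{s^\nu}$. Clearly $1$ is attainable. Suppose $x$ is attainable and $\nu$ is given. Put $\gamma=\nu/4$, take $c$ from \eqref{eq:step}, and put $\nu'=\nu/(4c+8)$. Use attainability with $\nu'$, and then apply \eqref{eq:step} with $D=\lceil s^{x+\nu'}\rceil$ and $L=\lceil s^{\nu'}\rceil$. Since
\[
(x+\nu')(\alpha+\gamma)+c\nu'\le\alpha x+\nu/2,\qquad (x+\nu')\gamma+c\nu'\le\nu/2,
\]
the number $\alpha x$ is attainable. Hence so is every power of $\alpha$, which proves the first assertion.

For a deterministic uniform solver, $\Gamma'$ can be generated from $\Gamma$ in space $D^\gamma L^c$. The circuit of depth $s^\delta$ thus comes from a constant number of transformations, each using space $O(s^\delta)$ and having output length $2^{O(s^\delta)}$. By recomputing bits when they are needed, their composition runs in space $O(s^\delta)$. Depth-first evaluation of the final circuit takes $O(s^\delta)$ additional space \cite{Bor77}. Every language in $\mathsf P$ has logspace-uniform circuits of size $s=N^{O(1)}$, and $\delta$ is arbitrary, so the second assertion follows.
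\end{proof}

\subsection{Notation}\label{sec:notation}

Logarithms are in base two, and $\tilde O$ hides factors polylogarithmic in $n/\epsilon$. We write $\dist$ for Hamming distance and $e_a$ for a standard basis vector. The pairing $\ip{u}{v}=\sum_iu_iv_i$ is bilinear over every field. The constants in $O(\cdot)$ are absolute from now on, and those in $O_\gamma(\cdot)$ may depend on $\gamma$.

Fix $\Gamma,D,L,\gamma$ as in Theorem~\ref{thm:red}, and put
\[
K=D^\gamma L^{c},
\]
where $c$ is sufficiently large in terms of $\gamma$. We will prove the bounds of Theorem~\ref{thm:red} with $K^{O(1)}$ in place of $D^\gamma L^c$. The theorem then follows on dividing $\gamma$ by an absolute constant.

\begin{definition}[Coin graph]
For integers $T,r\ge1$, a \emph{node} at level $t\in\{0,\dots,T\}$ is a pair $\rho=(t,\beta)$ with $\beta\in\{0,1\}^{\min(t,r)}$. The node at level $0$ is the \emph{root}, and those at level $T$ are \emph{leaves}. A non-leaf $\rho$ has children $\rho0$ and $\rho1$ at the next level, obtained by appending a bit to $\beta$ and keeping at most the last $r$ bits. We put $\pi(\rho)=2^{-\min(t,r)}$.
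\end{definition}

A node records the recent outcomes in a sequence of fair coin flips, and $\pi(\rho)$ is the probability of visiting it. In particular $\pi$ sums to one on each level, and the values of $\pi$ on the parents of a non-root node $\rho$ sum to $2\pi(\rho)$.

\section{Main Reduction}\label{sec:main}

We describe the evaluation of $\Gamma$ as a game in Section~\ref{sec:game}, construct the code in Section~\ref{sec:code}, and combine the two in Section~\ref{sec:coupling}.

\subsection{A Game for Circuit Evaluation}\label{sec:game}

A player walks down the coin graph holding a \emph{claim} from $\Sigma=\{0,1\}^\ell$. At node $\rho$ the player may replace the claim $a$ by any $a'$ with $(a,a')\in\Lambda_\rho$, and a coin then selects the next node. The player tries to hold the true claim on reaching a leaf. The next lemma is a version of the protocol of \cite{GKR15}, arranged so that the functions $V_\rho$ certifying soundness have small $\ell_1$ norm. We prove it in Appendix~\ref{app:game}.

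\begin{lemma}[Evaluation game]\label{lem:game}
There are positive integers $T\le DK$, $r\le K$ and $\ell=O_\gamma(L)$ with $(\ell+1)^{3\sqrt\ell}\le K$, a claim $a_0\in\Sigma$, and relations $\Lambda_\rho\subseteq\Sigma^2$ for the non-leaves $\rho$, each decided by a circuit of size at most $K$, such that the following holds. For every input $z$ there is a map $f_z$ from nodes to claims with these properties.
\begin{enumerate}
\item For every non-leaf $\rho$, $f_z(\rho0)=f_z(\rho1)$ and $(f_z(\rho),f_z(\rho0))\in\Lambda_\rho$.
\item For every leaf $\rho$, the map $z\mapsto f_z(\rho)$ is computed by a circuit of depth $O(L)$.
\item If $\Gamma(z)=1$, then $f_z(\rt)=a_0$.
\item If $\Gamma(z)=0$, there are vectors $V_\rho\in[0,1]^\Sigma$ with $\|V_\rho\|_1\le K$ such that $V_\rho(f_z(\rho))=1$ at every leaf and, with $\eta=1/(4T)$,
\begin{equation}\label{eq:sound}
V_{\rt}(a_0)\le\eta,\qquad \tfrac12\bigl(V_{\rho0}(a')+V_{\rho1}(a')\bigr)\le V_\rho(a)+\eta\quad\text{for all }(a,a')\in\Lambda_\rho .
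\end{equation}
\end{enumerate}
The parameters, $a_0$, and all of these circuits can be generated in space $K$.
\end{lemma}

The flow formulation of this game has one equation for each pair $(\rho,a)$. In a transport problem, an equation becomes a point, and that point must be given enough mass for any flow that might use it. We do not know the true claim in advance. Reserving mass for every claim multiplies the total mass by $|\Sigma|$, which exceeds $T$ in the protocol, and so costs a power of $D$ in accuracy. We instead let all claims at a node share the same mass.

\subsection{A Three-Query Code over the Reals}\label{sec:code}

\begin{lemma}[Three-term decomposition]\label{lem:code}
Let $\ell\ge1$, $\Sigma=\{0,1\}^\ell$ and $K\ge(\ell+1)^{3\sqrt\ell}$. There are finite sets $\Xi$ and $\cS$ with $|\Xi|\le|\cS|\le8|\Xi|$, vectors $Y_\sigma\in[-K^2,K^2]^\Sigma$ for $\sigma\in\cS$, and injective maps $\sigma_j(a,\cdot):\Xi\to\cS$ for $a\in\Sigma$ and $j\in\Z_3$, such that
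\begin{equation}\label{eq:code}
Y_{\sigma_0(a,\xi)}+Y_{\sigma_1(a,\xi)}+Y_{\sigma_2(a,\xi)}=e_a\qquad\text{for all }a\in\Sigma,\ \xi\in\Xi .
\end{equation}
Elements of $\Xi$ and $\cS$ have $K^{O(1)}$ bits, and $\sigma_j(a,\xi)$ is computable in time $K^{O(1)}$.
\end{lemma}

In coding terms, a message $V\in\R^\Sigma$ is encoded as $(\ip{Y_\sigma}{V})_{\sigma\in\cS}$. Each message entry is the sum of three codeword entries. For a random seed $\xi$, each of the three positions is uniform on at least an eighth of the codeword. With the least allowed $K$, the length is $\exp(|\Sigma|^{o(1)})$.

\begin{proof}
Let $P$ be the power of three with $\sqrt\ell<P\le3\sqrt\ell$. For $a\in\Sigma$, let $v_a\in\{0,1\}^d$ list the values at $a$ of all multilinear monomials of degree less than $P$. Then $d\le(\ell+1)^{P}\le K$. We regard $v_a$ both as an integer vector and as a vector over $\F_3$.

\emph{Two polynomials.} Fix $b\in\Sigma$. Each bit $a_i\oplus b_i$ is an affine function of $a_i$ with integer coefficients, and $\binom{\dist(a,b)}{t}$ is the elementary symmetric polynomial of degree $t$ in these bits. By Lucas's theorem, $\binom{x}{3^i}$ is congruent modulo $3$ to the $i$th ternary digit of $x$. Hence over $\F_3$ the polynomial
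\[
2\prod_{i\ge0:\ 3^i<P}\left(1-\binom{\dist(a,b)}{3^i}^{2}\right)-1
\]
equals $1$ when $P$ divides $\dist(a,b)$, and $-1$ otherwise. Its degree in $a$ is at most $P-1$. Let $u_b\in\F_3^d$ be the coefficient vector of its multilinear form, so that
\begin{equation}\label{eq:mod}
\ip{u_b}{v_a}=\begin{cases}1&\text{if }P\mid\dist(a,b),\\-1&\text{otherwise.}\end{cases}
\end{equation}
Next let $u'_b\in\R^d$ be the coefficient vector of the multilinear form of the real polynomial
\[
\prod_{i=1}^{\lfloor\ell/P\rfloor}\left(1-\frac{\dist(a,b)}{iP}\right),
\]
whose degree is less than $\sqrt\ell<P$. Then
\begin{equation}\label{eq:real}
\ip{u'_b}{v_a}=e_a(b)\qquad\text{whenever }P\mid\dist(a,b).
\end{equation}
The coefficients of each factor have $\ell_1$ norm at most $1+2\ell/P\le\ell+1$. Thus $\|u'_b\|_1\le(\ell+1)^{\sqrt\ell}\le K$.

\emph{The code.} Let $\zeta=e^{2\pi i/3}$ and $\mathcal E_R=\{x+y\zeta: x,y\in\Z,\ |x|,|y|\le R\}$. All powers of $\zeta$ lie in $\mathcal E_1$. Put
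\[
\Xi=\F_3^d\times(\mathcal E_d)^d,\qquad \cS=\F_3^d\times(\mathcal E_{d+1})^d .
\]
Then $|\cS|/|\Xi|=(1+\frac{2}{2d+1})^{2d}<e^2<8$. Define
\[
Y_{(h,q)}(b)=\frac13\operatorname{Re}\Bigl(\zeta^{\ip{u_b}{h}}\ip{u'_b}{q}\Bigr),\qquad
\sigma_j\bigl(a,(h,q)\bigr)=\Bigl(h+jv_a,\ \ q+\zeta^{-j-\ip{u_a}{h}}\,v_a\Bigr).
\]
We have $|Y_{(h,q)}(b)|\le\frac23K(d+1)\le K^2$. Given $a$ and $j$, the first component of $\sigma_j$ determines $h$, and the second then determines $q$. So the maps are injective. They are computable in time $K^{O(1)}$, because $u_a$ can be expanded using polynomials of degree less than $P$, each of which has at most $d$ multilinear terms.

\emph{Decoding.} Write $\beta=\ip{u_b}{v_a}\in\{1,-1\}$. Coordinate $b$ of the left side of \eqref{eq:code} is the real part of
\[
\zeta^{\ip{u_b}{h}}\ip{u'_b}{q}\cdot\frac13\sum_{j\in\Z_3}\zeta^{j\beta}
\ +\ \zeta^{\ip{u_b-u_a}{h}}\ip{u'_b}{v_a}\cdot\frac13\sum_{j\in\Z_3}\zeta^{j(\beta-1)} .
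\]
The first sum vanishes for both values of $\beta$, so the mask $q$ drops out. The second sum vanishes if $\beta=-1$, and in that case $b\ne a$ by \eqref{eq:mod}. If $\beta=1$, then \eqref{eq:mod} and \eqref{eq:real} show that the expression equals $\zeta^{\ip{u_b-u_a}{h}}e_a(b)=e_a(b)$.
\end{proof}

\subsection{From the Game to a Coupling}\label{sec:coupling}

\begin{lemma}[Admissible couplings]\label{lem:coupling}
There are a set $\Omega$ of binary strings of a common length $K^{O(1)}$, a set $\cA\subseteq\Omega^3$ of \emph{admissible} triples, and a distribution $\mu_z$ on $\Omega$ for each input $z$, with the following properties.
\begin{enumerate}
\item If $\Gamma(z)=1$, some coupling of three copies of $\mu_z$ is supported on $\cA$.
\item If $\Gamma(z)=0$, every such coupling has mass at least $1/(2^{14}K^3T)$ outside $\cA$.
\item There is a circuit $\Phi$ of size $K^{O(1)}$ such that a triple in $\Omega^3$ is admissible if and only if $\Phi$ accepts it together with some witness.
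\item The masses of $\mu_z$ have a common denominator at most $|\Omega|^{O(1)}$ that does not depend on $z$. Each numerator depends on $z$ only through $f_z(\rho)$ for at most one leaf $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Points and triples.} Take the objects of Lemmas~\ref{lem:game} and~\ref{lem:code}. We introduce formal \emph{symbols} $s$ with weights $w(s)$ as follows:
\[
\begin{array}{lll}
\star, & & w=3T,\\[2pt]
{[\rho,\sigma]} & \text{for each node $\rho$ and }\sigma\in\cS, & w=6\pi(\rho)/|\Xi|,\\[2pt]
{[\rho,\sigma,\sigma']_i} & \text{for each non-leaf $\rho$, }\sigma,\sigma'\in\cS\text{ and }1\le i\le4, & w=3\pi(\rho)/|\Xi|^2 .
\end{array}
\]
Since $1\le|\cS|/|\Xi|\le8$, the total weight $W$ satisfies $21T\le W\le 3T+48(T+1)+768T\le867T$. The set $\Omega$ consists of a point $0$ and two points $+s,-s$ for every symbol $s$. A triple of points has a \emph{formal sum} in the real vector space with the symbols as a basis.

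There are three kinds of admissible triples, and each may be taken in any order. For a non-leaf $\rho$ and $\sigma,\sigma'\in\cS$, writing $\theta_i=[\rho,\sigma,\sigma']_i$, the four \emph{linking triples} are
\begin{equation}\label{eq:link}
\bigl([\rho0,\sigma'],\,[\rho1,\sigma'],\,-\theta_1\bigr),\quad
\bigl(\theta_1,\,-[\rho,\sigma],\,-\theta_2\bigr),\quad
\bigl(\theta_2,\,-[\rho,\sigma],\,-\theta_3\bigr),\quad
\bigl(\theta_3,\,-\star,\,-\theta_4\bigr).
\end{equation}
Their formal sums add up to $[\rho0,\sigma']+[\rho1,\sigma']-2[\rho,\sigma]-\star-\theta_4$. For $(a,a')\in\Lambda_\rho$ and $\xi,\xi'\in\Xi$, there is a \emph{move triple}
\begin{equation}\label{eq:move}
\Bigl([\rho,\sigma_j(a,\xi),\sigma_j(a',\xi')]_4\Bigr)_{j\in\Z_3}.
\end{equation}
Finally, every symbol $s$ has a \emph{filler triple} $(s,-s,0)$.

\emph{Masses.} Define the formal combinations
\[
\mathrm{Enc}(\rho,a)=\frac1{|\Xi|}\sum_{\xi\in\Xi}\sum_{j\in\Z_3}[\rho,\sigma_j(a,\xi)],\qquad
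B=2\sum_{\text{leaves }\rho}\pi(\rho)\,\mathrm{Enc}(\rho,f_z(\rho))-2\,\mathrm{Enc}(\rt,a_0)-3T\star .
\]
By injectivity, each coefficient of $\mathrm{Enc}(\rho,a)$ is at most $3/|\Xi|$. So the coefficient $B_s$ of a symbol $s$ in $B$ is at least $-w(s)$. Also $\sum_sB_s=-3T$. Put
\[
\mass(-s)=w(s),\qquad\mass(+s)=w(s)+B_s,\qquad\mass(0)=W-21T .
\]
These numbers are nonnegative and sum to $3Z$, where $Z=W-8T$. Let $\mu_z=\mass/(3Z)$.

\emph{Property 1.} For each non-leaf $\rho$, take $a=f_z(\rho)$ and $a'=f_z(\rho0)=f_z(\rho1)$. For each pair $(\xi,\xi')$, put weight $\pi(\rho)/|\Xi|^2$ on the move triple \eqref{eq:move}. For each $j$, put the same weight on each of the four linking triples with $\sigma=\sigma_j(a,\xi)$ and $\sigma'=\sigma_j(a',\xi')$. Weights add when a triple is used more than once. The weighted formal sum of all these triples is
\[
\sum_{\text{non-leaves }\rho}\pi(\rho)\Bigl(\mathrm{Enc}(\rho0,f_z(\rho0))+\mathrm{Enc}(\rho1,f_z(\rho1))-2\,\mathrm{Enc}(\rho,f_z(\rho))-3\star\Bigr).
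\]
The terms at levels $1,\dots,T-1$ cancel. Since $f_z(\rt)=a_0$, the sum equals $B$.

Let $o(s)$ be the weighted number of occurrences of $-s$. Then $+s$ has $o(s)+B_s$ weighted occurrences. For each $j$, at most one seed produces a given $\sigma$, and at most one pair of seeds produces a given $(\sigma,\sigma')$. Inspecting \eqref{eq:link} therefore gives $o(s)\le w(s)$ for all three kinds of symbols. The triples in \eqref{eq:link} have seven negative entries, so $\sum_so(s)=21T$.

Add the filler triple of each $s$ with weight $w(s)-o(s)$. Now every point $\omega$ has exactly $\mass(\omega)$ weighted occurrences, and the triples have total weight $Z$. Sample a triple in proportion to its weight and order it uniformly at random. Each coordinate has distribution $\mu_z$.

\emph{Property 2.} We construct a dual solution. Put $y([\rho,\sigma])=\ip{Y_\sigma}{V_\rho}$ and $y(\star)=2\eta/3$. Define $y(\theta_1),\dots,y(\theta_4)$ successively so that $y$ sums to zero on each linking triple, and extend $y$ linearly. In particular $y(-s)=-y(s)$ and $y(0)=0$. Since $|\ip{Y_\sigma}{V_\rho}|\le K^3$, we have $|y|\le5K^3$ on $\Omega$.

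The function $y$ sums to zero on filler triples as well. By \eqref{eq:code} and \eqref{eq:sound}, its sum on a move triple is
\[
V_{\rho0}(a')+V_{\rho1}(a')-2V_\rho(a)-2\eta\le0 .
\]
Again by \eqref{eq:code}, $y(\mathrm{Enc}(\rho,a))=V_\rho(a)$, so $y(B)\ge2-2\eta-2T\eta\ge1$. Every coupling $(\omega_0,\omega_1,\omega_2)$ of three copies of $\mu_z$ therefore satisfies
\[
\frac1Z\le\frac{y(B)}Z=\E\bigl[y(\omega_0)+y(\omega_1)+y(\omega_2)\bigr]\le15K^3\Pr\bigl[(\omega_0,\omega_1,\omega_2)\notin\cA\bigr].
\]
The claim follows because $15Z\le2^{14}T$.

\emph{Property 3.} Represent a point by its sign, its kind and its indices. If its index $\rho$ is a non-leaf, append a description of the circuit for $\Lambda_\rho$. Pad these strings to a common length $K^{O(1)}$. Linking and filler triples are recognized by comparing indices. For a move triple, the witness consists of $a,a',\xi,\xi'$ and the ordering. The circuit $\Phi$ checks that the seeds lie in $\Xi$, evaluates the appended circuit on $(a,a')$, and checks the indices against \eqref{eq:move}. All of this takes time $K^{O(1)}$, and hence circuit size $K^{O(1)}$.

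\emph{Property 4.} The integer $3Z\cdot2^{\min(T,r)}|\Xi|^2$ is a common denominator. Each of $T$, $2^{\min(T,r)}$ and $|\Xi|^2$ is at most $|\Omega|$. Only the masses of the points $+[\rho,\sigma]$ with $\rho$ a leaf depend on $z$, and they are determined by $f_z(\rho)$.
\end{proof}

\section{Embedding in Euclidean Space}\label{sec:euclid}

Lemma~\ref{lem:coupling} already gives hard instances of \eqref{eq:mot}, with cost $0$ on $\cA$ and $1$ elsewhere. The cost \eqref{eq:cost} involves only two points at a time, so we need to test admissibility on pairs. We attach tags to the points so that each pair can recover a computation of $\Phi$, while each single tag is uniform. Agreement between the three pairs comes from a progression-free set, as in the construction of Ruzsa and Szemer\'edi \cite{RS78}.

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Let $G\le K^{O(1)}$ be the size of $\Phi$, so that a computation of $\Phi$, including its input, is a vector in $\{0,1\}^G$. A \emph{tagged point} is a pair $p=(\omega,g)\in\Omega\times\F_3^G$. Give it mass $3^{-G}\mu_z(\omega)$.

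\emph{Tests.} For $j\in\Z_3$ and an ordered pair $p=(\omega,g)$, $p'=(\omega',g')$, put $t=g'-g$. The \emph{tests of type $j$} are the following:
\begin{itemize}
\item for each coordinate of $t$, that it lies in $\{0,1\}$;
\item for each gate of $\Phi$, that the corresponding entries of $t$ are Boolean and satisfy the gate;
\item that the output entry of $t$ is $1$;
\item for each bit of $\omega$, that it equals the corresponding bit of the $j$th input string recorded in $t$.
\end{itemize}
There are $J\le4G$ tests of each type. Each test depends on $p$ through a \emph{view} with at most $27$ possible values, and on $p'$ only through $g'$.

Suppose $\Gamma(z)=1$. Draw $(\omega_0,\omega_1,\omega_2)$ from a coupling supported on $\cA$, and choose an accepting computation $t$ for it. Draw $g$ uniformly and independently, and put $p_j=(\omega_j,g+jt)$. Each $p_j$ has the prescribed distribution, and $(p_j,p_{j+1})$ passes all tests of type $j$ for every $j\in\Z_3$.

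Conversely, suppose three tagged points $p_j=(\omega_j,g_j)$ pass all these $3J$ tests. The vectors $t_j=g_{j+1}-g_j$ lie in $\{0,1\}^G$ and sum to zero modulo $3$. Three bits have sum zero modulo $3$ only if they are equal, so $t_0=t_1=t_2$. This vector is an accepting computation on $(\omega_0,\omega_1,\omega_2)$, and the triple is admissible. If $\Gamma(z)=0$, it follows that every coupling fails at least $1/(2^{14}K^3T)$ tests in expectation.

\emph{Vectors.} Index $27J$ coordinates by a test of type $j$ and a value of its view. Let $\phi_j(p)\in\{0,1\}^{27J}$ indicate, for each test, the view of $p$. Let $\psi_j(p')\in\{0,1\}^{27J}$ indicate, for each test, the views that pass with $p'$. Then $\ip{\phi_j(p)}{\psi_j(p')}$ is the number of tests of type $j$ that $(p,p')$ passes.

Put $k=81J$ and split $\R^k$ into three equal blocks indexed by $\Z_3$. Let $x_j(p)$ have $k^{-1/2}\phi_j(p)$ in block $j$, $k^{-1/2}\psi_{j-1}(p)$ in block $j-1$, and zero in the remaining block. The $j$th distribution of our instance is the image of the tagged distribution under $x_j$. Only block $j$ contributes to $\ip{x_j(p_j)}{x_{j+1}(p_{j+1})}$. Expanding \eqref{eq:cost}, the expected cost of any coupling is
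\[
\Theta+\frac2{9k}\,\E[\text{number of failed tests}],\qquad\text{where}\quad
\Theta=\frac29\sum_{j\in\Z_3}\E\|x_j(p_j)\|_2^2-\frac{2J}{3k}.
\]
The number $\Theta$ depends neither on the coupling nor on $z$, because $\|\phi_j\|_2^2=J$ and $\psi_{j-1}$ depends only on the uniform tag. Thus $\opt=\Theta$ if $\Gamma(z)=1$, and $\opt\ge\Theta+2^{-17}/(kK^3T)$ otherwise. Let $\epsilon$ be the largest power of two that is at most $2^{-19}/(kK^3T)$. Then $1/\epsilon\le DK^{O(1)}$.

\emph{Resources.} We have $n=3^G|\Omega|$, so $\log n\le K^{O(1)}$ and $k=O(\log n)$. The masses have a common denominator at most $n^{O(1)}$. Each bit of a numerator is a fixed function of the $\ell$ bits of one leaf claim, so it is computable from $z$ in depth $O(L+\ell)=O_\gamma(L)$. The points, these lookup tables and $\Theta$ are obtained by enumerating strings of length $K^{O(1)}$ and keeping counters of that length. This takes space $K^{O(1)}$. Rescaling $\gamma$ as in Section~\ref{sec:notation} completes the proof.
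\end{proof}

\section{Scope of the Lower Bound}

Theorem~\ref{thm:main} concerns algorithms whose depth is polylogarithmic in $n$, as in \cite{JST19}. In our instances $n$ can be superpolynomial in $1/\epsilon$, so the theorem does not exclude trading a power of $1/\epsilon$ for a power of $n$. It also leaves room for improvements by factors subpolynomial in $1/\epsilon$, and for faster algorithms in fixed dimension. For two marginals it gives no lower bound. What it shows there, under the same assumption, is that any method with a smaller depth exponent must use a property of \eqref{eq:reg} that is lost when each column of $A$ has three ones.

\appendix
\section{Missing proof from Section~\ref{sec:main}}\label{app:game}

We prove Lemma~\ref{lem:game}. The game runs several copies of the sum-check protocol on each layer of the circuit, and mixes their claims before passing to the next layer.

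\begin{proof}[Proof of Lemma~\ref{lem:game}]
\emph{Layering.} Set all non-input gates of $\Gamma$ to zero and update all gates simultaneously $D$ times. Afterwards every gate has its correct value. If we store each value together with its negation, one update takes two layers of NAND gates. We obtain layers $z_0,\dots,z_H$ with $H=2D$, each indexed by $\{0,1\}^m$ for some $m=O(L)$. The entries of $z_0$ are constants, input bits and negated input bits. Each later entry is the NAND of two entries of the preceding layer, and one entry of $z_H$ is $\Gamma(z)$.

\emph{Parameters.} Put $M=4m+3$. Let $Q$ be the least power of two with $Q\ge M^{1+1/\gamma}$, and let $\F$ be the field with $Q$ elements. For a constant $c_2$ depending on $\gamma$, put
\[
\kappa=\bigl\lceil\gamma\log_M(DL^{c_2})\bigr\rceil,\qquad T=H\bigl(\kappa(2m+1)+1\bigr)(\kappa\log Q+1).
\]
Since $\log D\le L$, we have $T/D=O_\gamma(c_2^2L^4)$. As $L\ge2$, we can fix $c_2$ so that $8T\le DL^{c_2}$. Then $(Q/M)^\kappa\ge M^{\kappa/\gamma}\ge8T$. For $c$ large, this gives $T\le DK$ and
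\begin{equation}\label{eq:param}
2(M/Q)^\kappa\le\eta,\qquad Q^3M^\kappa\le Q^3M(DL^{c_2})^\gamma\le K .
\end{equation}
A claim is a pair $(a,p)$, where $a\in\F^\kappa$ and $p\in\F[X]$ has degree at most two. Thus $\ell=(\kappa+3)\log Q=O_\gamma(\log(DL))$. This implies $\ell=O_\gamma(L)$ and, for $c$ large, $(\ell+1)^{3\sqrt\ell}\le K$.

\emph{Phases.} The game has one phase for each $h=H,\dots,1$. We maintain a true vector $a^*\in\F^\kappa$. At the start of phase $h$ it has the form $a_i^*=\ip{\lambda_i}{z_h}$, where the vectors $\lambda_i$ do not depend on $z$. Initially every $\lambda_i$ selects the output gate, and $a_0=((1,\dots,1),0)$. A phase consists of $2m+1$ \emph{checking rounds} for each $i=1,\dots,\kappa$, followed by one \emph{mixing round}.

A checking round for $i$ has a true polynomial $p^*$ of degree at most two, and a map $\varphi$ from polynomials to $\F$ that does not depend on $z$. They satisfy $\varphi(p^*)=a_i^*$. The round draws a uniform challenge $\tau\in\F$ and replaces $a_i^*$ by $p^*(\tau)$.

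To define these objects, let $W_i(x,x')$ be the sum of $\lambda_i$ over the gates in layer $h$ whose ordered pair of inputs is $(x,x')$. Writing a tilde for the multilinear extension over $\F$, put
\[
F_i(x,x')=\widetilde W_i(x,x')\bigl(1-\tilde z_{h-1}(x)\,\tilde z_{h-1}(x')\bigr).
\]
This polynomial has degree at most two in each of its $2m$ variables, and its sum over $\{0,1\}^{2m}$ is $\ip{\lambda_i}{z_h}$. In round $j\le2m$ for $i$, after challenges $\tau_1,\dots,\tau_{j-1}$, use
\[
p^*(X)=\sum_{\beta\in\{0,1\}^{2m-j}}F_i(\tau_1,\dots,\tau_{j-1},X,\beta),\qquad\varphi(p)=p(0)+p(1).
\]
In round $2m+1$, with $(x,x')=(\tau_1,\dots,\tau_{2m})$, use
\[
p^*(X)=(1-X)\tilde z_{h-1}(x)+X\tilde z_{h-1}(x'),\qquad\varphi(p)=\widetilde W_i(x,x')\bigl(1-p(0)p(1)\bigr).
\]
In every case $\varphi(p^*)=a_i^*$. After these rounds, $a_i^*$ is a linear form in $z_{h-1}$ whose coefficients depend only on the challenges of this phase.

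For the mixing round, identify $\F^\kappa$ with the extension field of degree $\kappa$. The challenge $\chi$ is uniform among the $Q^\kappa/2$ elements whose first bit is $1$, all of which are nonzero. The round replaces $a^*$ by $\chi a^*$. This map is $\F$-linear, so the new coordinates are again linear forms in $z_{h-1}$. Their coefficient vectors are the $\lambda_i$ of the next phase.

\emph{Moves.} Each round takes $\kappa\log Q+1$ steps of the game, where a step is a move followed by a coin flip. The challenge is read from the first $\kappa\log Q$ coins, and unused coins are ignored. In the first step of a checking round for $i$, the player keeps $a$ and may replace the polynomial by any $p$ of degree at most two with $\varphi(p)=a_i$. In the last step, $a_i$ is replaced by $p(\tau)$ and the polynomial is reset to zero. In the last step of a mixing round, $a$ is replaced by $\chi a$ and the polynomial is reset to zero. All other moves leave the claim unchanged. This defines $\Lambda_\rho$. With the field constants built in, it has a circuit of size $\ell^{O(1)}\le K$.

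The true claim $f_z$ is $(a^*,p^*)$ inside a checking round, and $(a^*,0)$ at the start of any round, inside a mixing round, and at the leaves. Everything defined so far depends on the coins only through those of the current and preceding phases. The same will hold for $V_\rho$. We let $r$ be twice the number of steps in a phase, so that $r\le K$ and all these objects are well defined on nodes.

Properties 1 and 3 hold by construction. At a leaf, $a^*$ is a fixed linear function of $z_0$ over a field of characteristic two. Each of its bits is therefore a parity of input bits or its negation, which gives Property 2. The field constants are sums of $2^{O(m)}$ explicit terms, and the fields can be found by exhaustive search. So the construction takes space $L^{O_\gamma(1)}\le K$.

\emph{Property 4.} At the start of a round, let $k_i$ be the number of checking rounds that remain for $i$ in the current phase. At a leaf, put $k_i=2m+1$. At these nodes define
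\[
V_\rho(a,p)=U(a):=\prod_{i:\ a_i\ne a_i^*}\frac{2k_i}{Q}.
\]
Then $0\le U\le1$, $U(a^*)=1$, and $\sum_aU(a)\le\prod_i(1+2k_i)\le M^\kappa$. At a node inside a round, define
\[
V_\rho(a,p)=\E\bigl[U^+(a^+)\mid\text{the coins flipped so far}\bigr].
\]
Here $a^+$ is the result of applying the last step of the round to $(a,p)$, and $U^+$ is the function $U$ after the round. For each fixed challenge, the map $(a,p)\mapsto a^+$ is linear and onto, and hence $Q^3$-to-one. By \eqref{eq:param}, $\|V_\rho\|_1\le Q^3M^\kappa\le K$ at every node. If $\Gamma(z)=0$, then all $\kappa$ coordinates of the initial claim are wrong, so $V_{\rt}(a_0)\le(M/Q)^\kappa\le\eta$.

It remains to check the second inequality in \eqref{eq:sound}. At every step other than the first of a round, it holds with equality even without the term $\eta$, by the definition of conditional expectation. At the first step, its left side is $\E[U^+(a^+)]$, with the expectation over the whole challenge.

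Consider a checking round for $i$. Only the $i$th factor of $U$ changes. If $a_i=a_i^*$, this factor was $1$ and cannot increase. Otherwise $\varphi(p)=a_i\ne a_i^*=\varphi(p^*)$, so $p\ne p^*$. The two polynomials then agree on at most two challenges. The new factor has expectation at most $2/Q+2(k_i-1)/Q=2k_i/Q$, which is its old value.

Finally consider a mixing round. If $a=a^*$, then $U(a)=1$ and there is nothing to prove. Otherwise the new error vector $\chi(a-a^*)$ is uniform on a set of size $Q^\kappa/2$. The value $U^+(\chi a)$ is a fixed function of this error vector, and that function has sum at most $M^\kappa$. Its expectation is therefore at most $2(M/Q)^\kappa\le\eta$, by \eqref{eq:param}.
\end{proof}

\end{document}
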